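# LIMITING DISCOUNTED COSTS OF PARTIALLY OBSERVABLE SYSTEMS WITH ARBITRARY ADDITIVE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study partially observable systems

$$x_{t+1}=F_n(x_t,a_t)+\xi_t,\qquad y_t=G_n(x_t)+\eta_t$$

in Euclidean spaces, with continuous coefficients converging to continuous limits $F$ and $G$, a compact action set, and a bounded continuous cost. The noise laws are arbitrary. We prove three results.

First, under locally uniform convergence, the smallest possible limit of the optimal discounted costs is the optimal cost of an explicit system. In it, the state is revealed whenever $\eta_t$ is drawn from the singular part of its law.

Second, for atomless state noise, we characterize the functions $G$ at which locally uniform convergence always gives convergence to the optimal cost of the limiting system. These functions form a residual set. If the observation noise is also singular, a generic continuous $G$ makes the system completely observable.

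Third, we consider convergence that is pointwise in the state and uniform in the action, with $|F_n-F|\le r$ for a fixed $r>0$. The infimum of the possible limits is again an optimal cost. Now each singular draw of $\xi_t$ also reveals the new state and grants an extra control of size at most $r$.

**Keywords:** Partially observable control systems; discounted cost; singular noise; Lebesgue decomposition; lower semicontinuous envelope.

## 1 Introduction

This paper concerns a sequence of partially observable (PO) control systems

$$x_{t+1}=F_n(x_t,a_t)+\xi_t,\qquad y_t=G_n(x_t)+\eta_t \tag{1.1}$$

in Euclidean spaces, whose continuous coefficients converge to continuous functions $F$ and $G$. Hernández-Lerma and Romera [8] introduced this setting to obtain optimal policies for the *limiting system*

$$x_{t+1}=F(x_t,a_t)+\xi_t,\qquad y_t=G(x_t)+\eta_t, \tag{1.2}$$

by passing to the limit in the optimal $\alpha$-discounted costs $V_n^*$ of (1.1). They require both noises to have continuous bounded densities. We ask *what the costs $V_n^*$ can converge to when nothing is assumed about the noise laws*. We take the action set compact and the cost bounded and continuous.

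The answer depends on the Lebesgue decompositions of the two laws, and it has three parts. For **locally uniform convergence**, all limit points of $V_n^*$ lie in an interval $[V^\flat,V^*]$. Here $V^*$ is the optimal cost of (1.2), and $V^\flat$ is the optimal cost when the controller is shown $x_t$ each time $\eta_t$ comes from the singular part of its law. Both endpoints are attained, and so is the whole interval if $\xi_t$ has no atoms. (See Theorem 2.3.)

Next, for atomless $\xi_t$, we give a necessary and sufficient condition on $G$ for this interval to reduce to a point in every control problem, and we show that a **generic** continuous $G$ satisfies it. For instance, one generic scalar measurement, corrupted by any given singular noise, then determines a state of any dimension almost surely. (See Theorem 2.4.)

Finally, for **pointwise convergence** in $x$, uniform in $a$ and with $|F_n-F|\le r$, we compute the infimum of the limits. The singular part of $\xi_t$ now contributes a new control variable. (See Theorem 2.6.) It follows that absolute continuity of both noises is necessary and sufficient for pointwise convergence, uniform in $a$, always to give $V_n^*\to V^*$.

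The closest earlier results give sufficient conditions and counterexamples. The completely observable (CO) case is treated in [9, 12]. For PO systems, Kara and Yüksel [11] prove convergence of optimal costs with the observation kernel held fixed. Demirci, Kara and Yüksel [3] let both kernels vary, measuring the change of the observation kernel in total variation. When $\eta_t$ has a singular part, that distance need not tend to zero in (1.1), even if $G_n\to G$ uniformly.

For one-stage problems, upper semicontinuity under weak convergence, and examples of discontinuity, are due to Wu and Verdú [15] and Yüksel and Linder [16]. Continuity is known for additive noise with a continuous bounded density [15], and when the approximating observations are garblings of the limiting one; see Domanovitz and Khina [4] and their references. Optimal policies for (1.2) are known to exist when either noise has a density [5, 6, 10]. To our knowledge, the exact size of the discontinuity for general noise has not been determined before, even for one stage.

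Two ingredients of our constructions are old. A singular measure is orthogonal to almost all of its translates, a fact going back to Wiener and Young [13]. Quantizing a signal so that it survives additive noise is the device in Witsenhausen's counterexample [14].

The models and results are stated in §2. The three theorems are proved in §3, §4 and §5, and §6 discusses their scope.

## 2 The models and main results

**Remark 2.1.** *(a) We write $\mathrm X=\mathbb R^{d_1}$ and $\mathrm Y=\mathbb R^{d_2}$, with Lebesgue measures $\lambda_1,\lambda_2$ and disjoint union $\mathrm X\sqcup\mathrm Y$. The space $\mathbb P(\mathrm X)$ of probability measures has the weak topology. For an action set $A$, the spaces $\mathbb F:=C(\mathrm X\times A,\mathrm X)$ and $\mathbb G:=C(\mathrm X,\mathrm Y)$ have the topology of locally uniform convergence. The sup norm, which may be infinite, is $\|\cdot\|$.*

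*(b) The image of $\psi\in\mathbb P(\mathrm X)$ under $F(\cdot,a)$ is denoted by $\psi^{F,a}$. By Skorokhod's representation theorem, it is continuous in $(\psi,F,a)$.*

*(c) The nearest-point projection onto the closed ball of radius $r$ about $0$ is $\mathrm{pr}_r$. Composing with it, we can make Tietze extensions preserve a bound on the norm.*

The following is in force throughout.

**Assumption 2.2.** *(a) $A$ is a compact metric space, and $0<\alpha<1$.*

*(b) The cost $c:\mathrm X\times A\to[0,1]$ is continuous.*

*(c) The variables $x_0,\xi_0,\xi_1,\dots,\eta_1,\eta_2,\dots$ are independent. The law of $x_0$ is $\varphi$, each $\xi_t$ has law $\mu$, and each $\eta_t$ has law $\nu$.*

Fix Lebesgue-null Borel sets $M\subset\mathrm X$ and $N\subset\mathrm Y$ carrying the singular parts of $\mu$ and $\nu$, and write

$$\mu|_{M^c}=f\lambda_1,\qquad \nu|_{N^c}=g\lambda_2,\qquad q:=\mu(M),\qquad p:=\nu(N). \tag{2.1}$$

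**The PO control problem.** We regard $\varphi$ as containing all information available at time $0$. Thus a policy is a sequence of Borel rules $a_t=\pi_t(y_1,\dots,y_t)$, with $a_0$ constant. The optimal cost of (1.2) is

$$V^*(F,G,\varphi):=\inf_\pi E^\pi_\varphi\sum_{t=0}^\infty\alpha^tc(x_t,a_t). \tag{2.2}$$

By Fubini's theorem, independent randomization does not lower this infimum, or those defined below.

**The revealing system.** Keep the state equation in (1.2), but replace $y_t$ by the observation $z_t:=R_G(x_t,\eta_t)\in\mathrm X\sqcup\mathrm Y$, where

$$R_G(x,s):=\begin{cases}x\in\mathrm X&\text{if }s\in N,\\ G(x)+s\in\mathrm Y&\text{if }s\notin N.\end{cases}$$

Let $V^\flat(F,G,\varphi)$ be the optimal cost of this system. It equals $V^*$ if $p=0$. If $p=1$, the state is completely observed from time $1$ on.

To write the Bellman equation, let $\widehat c(\psi,a):=\int c(x,a)\psi(dx)$. For a finite measure $\rho$ on $\mathrm X$ and a bounded Borel function $u$ on $\mathbb P(\mathrm X)$, put $\sigma_y(dx):=g(y-G(x))\rho(dx)$ and

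$$\Lambda_Gu(\rho):=p\int_{\mathrm X}u(\delta_x)\rho(dx)+\int_{\mathrm Y}u\Big(\frac{\sigma_y}{\sigma_y(\mathrm X)}\Big)\sigma_y(\mathrm X)\,dy. \tag{2.3}$$

The last integrand is taken to be $0$ unless $0<\sigma_y(\mathrm X)<\infty$. Note that $|\Lambda_Gu(\rho)|\le\|u\|\rho(\mathrm X)$.

**Theorem 2.3.** *Let $(F,G,\varphi)\in\mathbb F\times\mathbb G\times\mathbb P(\mathrm X)$.*

(a) *The function $V^\flat$ is jointly continuous, the revealing system has an optimal policy, and $u=V^\flat(F,G,\cdot)$ satisfies*

$$u(\psi)=\min_{a\in A}\big[\widehat c(\psi,a)+\alpha\Lambda_Gu(\psi^{F,a}*\mu)\big]. \tag{2.4}$$

(b) *If $(F_n,G_n)\to(F,G)$ in $\mathbb F\times\mathbb G$, then*

$$V^\flat(F,G,\varphi)\le\liminf_nV^*(F_n,G_n,\varphi)\le\limsup_nV^*(F_n,G_n,\varphi)\le V^*(F,G,\varphi). \tag{2.5}$$

(c) *There are $G_n\in\mathbb G$ with $\|G_n-G\|\to0$ and $V^*(F,G_n,\varphi)\to V^\flat(F,G,\varphi)$. The same limit is obtained along some polynomial maps converging to $G$ locally uniformly.*

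(d) *If $\mu$ has no atoms, every number in $[V^\flat(F,G,\varphi),V^*(F,G,\varphi)]$ is the limit of $V^*(F,G_n,\varphi)$ for some $G_n\in\mathbb G$ with $\|G_n-G\|\to0$.*

Thus $V^\flat$ is the lower semicontinuous envelope of $V^*$.

**Transparent observations.** We say that a Borel map $D:\mathrm Y\to\mathrm X\sqcup\mathrm Y$ *decodes $G$ under* $m\in\mathbb P(\mathrm X)$ if

$$D(G(x)+s)=R_G(x,s)\quad\text{for }(m\otimes\nu)\text{-almost all }(x,s).$$

We call $G$ *transparent* if, for each $\zeta\in\mathbb P(\mathrm X)$, some $D$ decodes it under $\zeta*\mu$.

**Theorem 2.4.** *Suppose that $\mu$ has no atoms.*

(a) *A function $G\in\mathbb G$ is transparent if and only if, for every choice of $A,c,F$ and $\varphi$, the function $V^*(\cdot,\cdot,\varphi)$ is continuous at $(F,G)$. In that case (1.2) has an optimal policy for each $\varphi$, with cost $V^\flat(F,G,\varphi)$.*

(b) *Every $G$ in a dense $G_\delta$ subset of $\mathbb G$ is transparent, with a decoder $D$ that does not depend on $\zeta$. If $p=1$, then for these $G$ we have $x_t=D(y_t)$ almost surely for all $t\ge1$, whatever $F$, $\varphi$ and the policy may be.*

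**Example 2.5.** If $p=0$, every $G$ is transparent. If $\nu=\delta_0$ and $\mathrm Y=\mathrm X$, the identity is transparent. These are the two familiar cases of convergence.

Now let $\mathrm X=\mathrm Y=\mathbb R$ and $G(x)=x$. Let $\mu$ be standard normal, and let $\eta_t=\pm1$ with equal probabilities. Then $G$ is not transparent, because both $y_t-1$ and $y_t+1$ have positive posterior probability.

Suppose, however, that the sensor first rounds $x$ to the grid $(\sqrt2/n)\mathbb Z$. The numbers $k\sqrt2/n\pm1$ are all distinct, so the observation determines the rounded state. These sensors converge uniformly to $G$ while eliminating the noise. Theorem 2.3 shows that continuous sensors can do the same to the whole singular part of any noise, and that they can gain nothing further.

**The relaxed system.** For $(F_n,G_n)$ and $(F,G)$ in $\mathbb F\times\mathbb G$, consider the weaker convergence

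$$\max_{a\in A}|F_n(x,a)-F(x,a)|+|G_n(x)-G(x)|\to0\qquad\forall x\in\mathrm X. \tag{2.6}$$

When $A$ is finite, this is exactly the pointwise convergence of [8].

Fix $0<r<\infty$. Call a time $t\ge1$ *free* if $\xi_{t-1}\in M$, and call all other times, including $0$, *regular*. In the *relaxed system* the controller is told whether the current time is free.

- At a regular time, it observes $z_t$ (if $t\ge1$), and $x_{t+1}=F(x_t,a_t)+\xi_t$.
- At a free time, it observes $x_t$ and chooses both $a_t$ and a vector $b_t$ with $|b_t|\le r$. Then $x_{t+1}=F(x_t,a_t)+b_t+\xi_t$.

Let $W_r(F,G,\varphi)$ be the optimal cost of this system. Its Bellman equations are (5.1) below.

**Theorem 2.6.** *Let $(F,G,\varphi)\in\mathbb F\times\mathbb G\times\mathbb P(\mathrm X)$.*

(a) *Taking the infimum over all sequences that satisfy (2.6) and $\|F_n-F\|\le r$,*

$$\inf\ \liminf_{n\to\infty}V^*(F_n,G_n,\varphi)=W_r(F,G,\varphi).$$

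(b) *If $q=0$, the limit points of $V^*(F_n,G_n,\varphi)$, over all sequences satisfying (2.6), form exactly the interval $[V^\flat(F,G,\varphi),V^*(F,G,\varphi)]$.*

**Corollary 2.7.** *Fix $\mu$ and $\nu$. The convergence $V^*(F_n,G_n,\varphi)\to V^*(F,G,\varphi)$ holds for all $A,c,\varphi$ and all locally uniformly convergent sequences if and only if $\nu\ll\lambda_2$. It holds for all $A,c,\varphi$ and all sequences satisfying (2.6) if and only if $\mu\ll\lambda_1$ and $\nu\ll\lambda_2$.*

## 3 Proof of Theorem 2.3

We use the following standard facts [2, 7, 17]. A PO problem on Borel spaces has the same optimal cost as the CO problem whose state is the posterior law, and a policy for the latter gives one for the former with the same cost. Suppose the Bellman equation of the CO problem has a bounded continuous solution, and the expression being minimized is jointly continuous, with compact action set. Then this solution is the optimal cost, and a Borel minimizer exists. Moreover, a Borel selector that comes within $\varepsilon\ge0$ of the minimum defines an $\varepsilon/(1-\alpha)$-optimal policy.

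We also record two elementary estimates. If two controlled processes have the same states and actions up to time $T$ outside an event of probability $\varepsilon$, their costs differ by at most

$$(\varepsilon+\alpha^T)/(1-\alpha). \tag{3.1}$$

Call $\{x_t\}$ an *$r$-path* if $x_0$ has law $\varphi$ and $x_{t+1}=w_t+\xi_t$, where $|w_t-F(x_t,a_t)|\le r$ and $\xi_t$ is independent of the history up to and including $w_t$. Confining $x_0,\xi_0,\dots,\xi_{T-1}$ to a large ball, we find a compact ball $B=B(T,\varepsilon)$ such that every $r$-path satisfies

$$P(x_t\notin B\text{ for some }t\le T)\le\varepsilon. \tag{3.2}$$

The first lemma adapts the continuity argument for filters in [6].

**Lemma 3.1.** *Let $\Theta$ be a metric space and $u\in C_b(\Theta\times\mathbb P(\mathrm X))$. Then $\Lambda_G[u(\theta,\cdot)](\rho)$ is continuous in $(\theta,G,\rho)\in\Theta\times\mathbb G\times\mathbb P(\mathrm X)$.*

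**Proof.** Let $(\theta_n,G_n,\rho_n)\to(\theta,G,\rho)$, and take random variables $x^n\to x$ almost surely, with laws $\rho_n$ and $\rho$. The first term in (2.3) converges by bounded convergence.

Let $\sigma^n_y$ correspond to $(G_n,\rho_n)$. Since translation is continuous in $L^1$, for each $h\in C_b(\mathrm X)$ we have

$$\int_{\mathrm Y}\Big|\int h\,d\sigma_y^n-\int h\,d\sigma_y\Big|dy\le\|h\|\,E\big\|g(\cdot-G_n(x^n))-g(\cdot-G(x))\big\|_{L^1}+E|h(x^n)-h(x)|\to0.$$

Apply this to $h=1$ and to a countable dense subset of $C_0(\mathrm X)$. Every subsequence then has a further subsequence along which $\sigma^n_y\to\sigma_y$ weakly for almost all $y$.

The second integrands in (2.3) are bounded by $\|u\|\sigma^n_y(\mathrm X)$. Hence they converge almost everywhere along this subsequence, including where $\sigma_y(\mathrm X)=0$. The bounds converge in $L^1$, so the integrals converge. ∎

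**Proof of (a).** Suppose $x_t$ has law $\rho$ given the past observations. By Bayes' formula, its law given also $z_t$ is $\delta_{z_t}$ if $z_t\in\mathrm X$, and $\sigma_{z_t}/\sigma_{z_t}(\mathrm X)$ otherwise. Hence $\Lambda_Gu(\rho)$ is the mean of $u$ at the posterior, and (2.4) is the Bellman equation.

By Lemma 3.1 and compactness of $A$, the right side of (2.4) defines an $\alpha$-contraction of $C_b(\mathbb F\times\mathbb G\times\mathbb P(\mathrm X))$. The standard facts above apply to its fixed point. ∎

The next lemma extends the one-stage argument of [16, Theorem 3.2].

**Lemma 3.2.** *We have $V^\flat\le V^*$, and $V^*$ is upper semicontinuous.*

**Proof.** The controller of the revealing system can simulate $y_t$. If $z_t\in\mathrm Y$, it keeps $z_t$. If $z_t\in\mathrm X$, it adds to $G(z_t)$ an independent sample from $\nu(\cdot\,|N)$. This gives $V^\flat\le V^*$.

Since truncating the horizon has a uniformly small effect, it suffices to prove upper semicontinuity for the sum over $t\le T$. Call a randomized rule at time $t$ *continuous* if it chooses among finitely many actions, with probabilities continuous in $(y_1,\dots,y_t)$.

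Suppose the rules after time $t$ are continuous. By backward induction and bounded convergence, the expected cost from $t$ on is a bounded continuous function

$$h_t(F,G,x_t,y_1,\dots,y_t,a_t).$$

In particular, a policy made of continuous rules has a cost that is continuous in $(F,G,\varphi)$.

Now fix $(F,G,\varphi)$ and a policy $\pi$. We replace its rules by continuous ones in the order $t=T,T-1,\dots,1$. At step $t$, first replace $\pi_t$ by a uniformly close Borel map with finitely many values. Regard this as a map into the vertices of a simplex. By the theorems of Lusin and Tietze, it agrees with a continuous simplex-valued map with probability arbitrarily close to $1$.

Neither replacement affects the law of $(x_t,y_1,\dots,y_t)$, so both change $Eh_t$ as little as we wish. The finite-horizon optimal cost is therefore an infimum of continuous functions. ∎

**Proof of (b).** Combine (a) with Lemma 3.2. ∎

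An *$\varepsilon$-tiling* for a family $\mathcal R\subset\mathbb P(\mathrm X)$ is a finite collection of disjoint nonempty compact sets of diameter at most $\varepsilon$, whose union has $m$-measure at least $1-\varepsilon$ for all $m\in\mathcal R$. We call $\mathcal R$ *tileable* if it has an $\varepsilon$-tiling for each $\varepsilon>0$. By inner regularity, a single measure is tileable.

**Lemma 3.3.** *Let $\mathcal R_1\subset\mathcal R_2\subset\cdots$ be tileable. There is a $G_\delta$ set $\mathcal O\subset\mathbb G$, dense for the uniform distance, such that each $G\in\mathcal O$ is decoded by one map $D$ under all $m\in\bigcup_k\mathcal R_k$.*

**Proof.** We may assume $p>0$. Let $\mathcal O_k$ consist of those $G$ for which there are a $2^{-k}$-tiling $C_1,\dots,C_l$ for $\mathcal R_k$ and a compact set $K\subset N$ such that:

(i) $\nu(N\setminus K)\le2^{-k}$;

(ii) the compact sets $Q_i:=G(C_i)+K$ are pairwise disjoint;

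(iii) $\lambda_2(\bigcup_iQ_i)<2^{-k}$.

Properties (ii) and (iii) persist when the $Q_i$ are replaced by small neighborhoods. Hence $\mathcal O_k$ is open in $\mathbb G$.

To prove uniform density, fix $G\in\mathbb G$ and $\tau>0$. The function $G$ is uniformly continuous on the union of a $2^{-k-1}$-tiling. Intersecting this union with the members of a much finer tiling gives a $2^{-k}$-tiling $C_1,\dots,C_l$ with $G$ oscillating by less than $\tau$ on each $C_i$.

By Tonelli's theorem, $\int\nu(N+v)\,dv=\lambda_2(N)=0$. Therefore almost every $(v_1,\dots,v_l)\in\mathrm Y^l$ satisfies

$$\nu(N+v_j-v_i)=0\qquad\forall i\ne j.$$

Choose such points with $|G-v_i|\le2\tau$ on $C_i$. Then choose a compact set

$$K\subset N\setminus\bigcup_{i\ne j}(N+v_j-v_i)$$

satisfying (i). The sets $v_i+K$ are disjoint and Lebesgue-null. Tietze's theorem gives $G'\in\mathbb G$ with $G'=v_i$ on $C_i$ and $\|G'-G\|\le2\tau$, and this $G'$ lies in $\mathcal O_k$. Applying Baire's theorem in each complete space $G+C_b(\mathrm X,\mathrm Y)$, we see that $\mathcal O:=\bigcap_k\mathcal O_k$ is uniformly dense.

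Let $G\in\mathcal O$, with sets $C_i^k,K^k,Q_i^k$ as above. Define $D_k$ on $\bigcup_iQ^k_i$ by sending $Q_i^k$ to a fixed point of $C_i^k$. Let $S$ be the Borel set where $D_k$ is defined for all large $k$ and converges. By (iii), $\lambda_2(S)=0$. Put

$$D(y):=\lim_kD_k(y)\in\mathrm X\quad(y\in S),\qquad D(y):=y\in\mathrm Y\quad(y\notin S).$$

Fix $m\in\bigcup_k\mathcal R_k$. By the Borel–Cantelli lemma, $(m\otimes\nu|_N)$-almost every $(x,s)$ has $x\in\bigcup_iC_i^k$ and $s\in K^k$ for all large $k$. For those $k$ we have $|D_k(G(x)+s)-x|\le2^{-k}$, so $D(G(x)+s)=x$.

On the other hand, $\nu|_{N^c}\ll\lambda_2$. Hence, for each $x$, we have $G(x)+s\notin S$ for $\nu$-almost all $s\notin N$. Thus $D$ decodes $G$ under $m$. ∎

**Proof of (c).** Let $\pi$ be optimal for the revealing system, and put

$$m:=\sum_{t\ge1}2^{-t}P^\pi_\varphi(x_t\in\cdot\,). \tag{3.3}$$

Lemma 3.3 gives $G_n$ with $\|G_n-G\|\le1/n$ and maps $D_n$ decoding $G_n$ under $m$. In the PO system $(F,G_n)$, apply $\pi$ to the inputs $D_n(y_t)$.

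For $m$-almost every $x$, the variable $D_n(G_n(x)+\eta_t)$ has the law of $R_{G_n}(x,\eta_t)$. It can therefore be coupled with $R_G(x,\eta_t)$ so that they differ with probability at most

$$e_n:=\sup_{|v|\le1/n}\|g(\cdot-v)-g\|_{L^1},$$

and $e_n\to0$. Run the two systems with the same $x_0$ and $\xi_t$, coupling the inputs to $\pi$ successively. Until the inputs first differ, the common state is that of the revealing system, so it almost surely avoids the exceptional $m$-null set. By (3.1), for every $T$,

$$V^*(F,G_n,\varphi)\le V^\flat(F,G,\varphi)+(Te_n+\alpha^T)/(1-\alpha).$$

Together with (b), this proves the first assertion.

By Lemma 3.2 and the Weierstrass theorem, there are polynomial maps arbitrarily close to $G_n$ in $\mathbb G$ whose optimal cost is at most $V^*(F,G_n,\varphi)+1/n$. With (b), this proves the second. ∎

**Proof of (d).** Since $\mu$ has no atoms, $\xi_0\ne\xi_1$ almost surely. By Fubini's theorem, $P(e\cdot\xi_0=e\cdot\xi_1)=0$ for almost every $e\in\mathrm X$. For such $e$ the distribution function of $e\cdot\xi_0$ is uniformly continuous, so

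$$\kappa_e(\beta):=\sup_{\tau\in\mathbb R}P(|e\cdot\xi_0-\tau|\le\beta)\to0\quad\text{as }\beta\downarrow0. \tag{3.4}$$

Given $\varepsilon>0$, choose $T$ and $\beta$ with $\alpha^T\le\varepsilon$ and $T\kappa_e(\beta)\le\varepsilon$. By (c), choose $G'$ with $\|G'-G\|\le\varepsilon$ and $V^*(F,G',\varphi)\le V^\flat(F,G,\varphi)+\varepsilon$. Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Set

$$G^j(x):=G(x)+\chi(e\cdot x/\beta-j)\,(G'(x)-G(x)),\qquad j\in\mathbb Z.$$

The functions $G^j$ and $G^{j+1}$ differ only where $|e\cdot x-(j+1)\beta|\le\beta$. Under any policy, one of $x_1,\dots,x_T$ lies in this slab with probability at most $\varepsilon$. Also, for large $k$ we have $G^{-k}=G$ and $G^k=G'$ on the ball $B$ of (3.2).

By (3.1), consecutive optimal costs along the list $G,G^{-k},\dots,G^k,G'$ differ by at most $2\varepsilon/(1-\alpha)$. Every number in the interval is therefore within $2\varepsilon/(1-\alpha)$ of one of these costs. All functions in the list are uniformly within $\varepsilon$ of $G$, and $\varepsilon$ is arbitrary. ∎

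## 4 Proof of Theorem 2.4

**Proof of (a).** By Theorem 2.3(b) and (c), continuity at $(F,G)$ is equivalent to

$$V^*(F,G,\varphi)=V^\flat(F,G,\varphi). \tag{4.1}$$

Suppose $G$ is transparent. The measure $m$ in (3.3) has the form $\zeta*\mu$, so some $D$ decodes $G$ under $m$. Apply the policy $\pi$ of (3.3) to the inputs $D(y_t)$. By induction on $t$, this almost surely reproduces the states and actions of the revealing system. Its cost is $V^\flat\le V^*$, so it is optimal and (4.1) holds.

Conversely, suppose (4.1) always holds, and fix $\zeta$. For a continuous $h:\mathrm X\to[0,1]$, take $\varphi=\zeta$ and

$$A=[0,1],\qquad F(x,a)=x,\qquad c(x,a)=(h(x)-a)^2. \tag{4.2}$$

Then $V^*$ and $V^\flat$ are discounted sums of minimum mean square errors for $h(x_t)$, given the $y$'s and the $z$'s respectively. By the simulation in Lemma 3.2, each term of $V^*$ is at least the corresponding term of $V^\flat$. So (4.1) forces equality of the terms with $t=1$.

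The variables $x_1$ and $y_1$ are conditionally independent given $z_1$, since $z_1$ always determines one of them. Hence $E[h(x_1)|z_1]=E[h(x_1)|y_1,z_1]$, and equality of the errors gives

$$E[h(x_1)|y_1]=E[h(x_1)|z_1]\quad\text{a.s.}$$

Using countably many $h$, we conclude that the posterior laws of $x_1$ given $y_1$ and given $z_1$ coincide almost surely.

The posterior given $z_1$ is $\delta_{x_1}$ when $\eta_1\in N$. Otherwise it is absolutely continuous with respect to $\zeta*\mu$, and so has no atoms. Define $D(y):=x\in\mathrm X$ if the posterior given $y_1=y$ is $\delta_x$, and $D(y):=y\in\mathrm Y$ if it is not a point mass. This Borel map decodes $G$ under $\zeta*\mu$. ∎

**Proof of (b).** We claim that $\mathcal R_k:=\{\delta_w*\mu:|w|\le k\}$ is tileable. Choose a basis $e^1,\dots,e^{d_1}$ of vectors satisfying (3.4), and a compact ball of measure at least $1-\varepsilon/2$ under every member of $\mathcal R_k$.

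Finitely many hyperplanes of the form $\{e^j\cdot x=\tau\}$ cut this ball into pieces of diameter at most $\varepsilon$. Delete a thin open slab around each hyperplane. By (3.4), the deleted mass can be made at most $\varepsilon/2$, uniformly over $\mathcal R_k$. What remains is an $\varepsilon$-tiling.

For $G\in\mathcal O$, Lemma 3.3 now gives one decoder under all the measures $\delta_w*\mu$. Integrating in $w$ shows that it works under every $\zeta*\mu$. The last assertion follows because, for $t\ge1$, the state $x_t$ has a law of this form and is independent of $\eta_t$. ∎

## 5 Proof of Theorem 2.6

Fix $F,G,\varphi$ and $r$. We need a variant of the relaxed system in which a pair $(F',G')$ replaces $(F,G)$ *at regular times only*, and actions are restricted to a nonempty compact set $A'\subset A$. At free times the next state is still $F(x_t,a_t)+b_t+\xi_t$.

Let $W(\psi)$ be its optimal cost from a regular time with posterior $\psi$, and $U(x)$ its optimal cost from a free time with state $x$. The Bellman equations are

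$$\begin{aligned}
W(\psi)&=\min_{a\in A'}\big[\widehat c(\psi,a)+\alpha J(\psi^{F',a})\big],\\
U(x)&=\min_{a\in A',\,|b|\le r}\big[c(x,a)+\alpha J(\delta_{F(x,a)+b})\big],\\
J(\zeta)&:=\int U\,d(\zeta*\mu|_M)+\Lambda_{G'}W(\zeta*\mu|_{M^c}).
\end{aligned} \tag{5.1}$$

**Lemma 5.1.** *Equations (5.1) hold. The functions $W,U,J$ are jointly continuous in their arguments and in $(F',G',A')$, with the Hausdorff metric for $A'$.*

**Proof.** The expression (2.3) is positively homogeneous in $\rho$, and $\zeta*\mu|_{M^c}$ has constant mass $1-q$. So, by Lemma 3.1 and compactness, (5.1) maps pairs $(W,U)$ of bounded jointly continuous functions to pairs of the same kind. Since $\|J\|\le q\|U\|+(1-q)\|W\|$, this map is an $\alpha$-contraction. Conclude as in Theorem 2.3(a). ∎

We write $W[F',G']$ for $W(\varphi)$ when $A'=A$. Thus $W[F,G]=W_r(F,G,\varphi)$.

For the rest of the argument, fix $\varepsilon>0$ and $T\ge1$ with $\alpha^T\le\varepsilon$.

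**Lemma 5.2.** *There is a finite measure $\omega$ on $\mathrm X$ such that, for every $r$-path and every Borel $h:\mathrm X\to[0,1]$,*

$$\sum_{t=0}^TE[h(x_t);\ t\text{ is regular}]\le\int h\,d\omega+\varepsilon.$$

**Proof.** Take $B_0=B(T,\varepsilon/2T)$ from (3.2), and choose $k$ with $\int_{\{f>k\}}f\,d\lambda_1\le\varepsilon/2T$. Conditioning on $w_{t-1}$ shows that each term with $t\ge1$ is at most $k\int_{B_0}h\,d\lambda_1+\varepsilon/T$. Take $\omega:=\varphi+kT\lambda_1|_{B_0}$. ∎

**Proof of the lower bound in (a), and of (b).** Assume (2.6). By Egorov's theorem, there is a Borel set $Q$ with $\omega(Q)\le\varepsilon$ such that the supremum $\tau_n$ of the expression in (2.6) over $x\notin Q$ tends to $0$. For $n$ so large that $\tau_n\le r$, put

$$\widetilde F_n:=F+\mathrm{pr}_{\tau_n}(F_n-F),\qquad \widetilde G_n:=G+\mathrm{pr}_{\tau_n}(G_n-G).$$

These functions converge uniformly to $F$ and $G$, and they agree with $F_n$ and $G_n$ for $x\notin Q$.

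Run the relaxed systems $[F_n,G_n]$ and $[\widetilde F_n,\widetilde G_n]$ with the same policy and noises. They agree until the second, which is an $r$-path, lies in $Q$ at a regular time. Lemma 5.2 and (3.1) give

$$\big|W[F_n,G_n]-W[\widetilde F_n,\widetilde G_n]\big|\le3\varepsilon/(1-\alpha). \tag{5.2}$$

Since $\varepsilon$ is arbitrary, Lemma 5.1 yields $W[F_n,G_n]\to W[F,G]$.

If $\|F_n-F\|\le r$, the controller of $[F_n,G_n]$ can imitate any policy for (1.1). At regular times it simulates $y_t$ as in Lemma 3.2. At free times it simulates $y_t$ from $x_t$ and chooses $b_t=F_n(x_t,a_t)-F(x_t,a_t)$. Hence $V^*(F_n,G_n,\varphi)\ge W[F_n,G_n]$, which proves the lower bound in (a).

If $q=0$, all times are almost surely regular. The proof of (5.2), which used no bound on $F_n-F$, then applies with $V^*$ in place of $W$. Part (b) follows from Theorem 2.3(b) and (d). ∎

For the upper bound, we build the free moves into the coefficients on a small set that contains the free states. To obtain (2.6) at *every* point, the sets used for different $n$ will be disjoint. Each new system must therefore keep its free states out of all the sets used earlier.

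Suppose first that $A$ is finite. Let $B=B(T,\varepsilon)$ and

$$B':=\{F(x,a)+b:\ x\in B,\ a\in A,\ |b|\le r\}.$$

Write $J_{F'}(w)$ for $J(\delta_w)$ with parameters $(F',G,A)$. By Lemma 5.1 and compactness of $B'$, there is $\beta\in(0,r)$ such that

$$|J_{F'}(w)-J_{F'}(w')|\le\varepsilon\quad\text{if }\|F'-F\|\le\beta,\ w\in B',\ |w-w'|\le2\beta. \tag{5.3}$$

Let $\lambda_\beta$ be the volume of a ball of radius $\beta$ in $\mathrm X$. Define a locally finite measure by

$$\Gamma(C):=\omega(C)+\frac{T}{\lambda_\beta}\lambda_1(C)+\sum_{a\in A}\int\mu(C-F(x,a))\,\omega(dx).$$

**Lemma 5.3.** *Let $A$ be finite, let $C\subset\mathrm X$ be compact with $\Gamma(C)<\varepsilon$, and let $\tau>0$. There are a compact set $C'$ disjoint from $C$ and a pair $(F',G')\in\mathbb F\times\mathbb G$ such that:*

(i) *$\Gamma(C\cup C')<\varepsilon$;*

(ii) *$\|F'-F\|\le r$, and for $x\notin C'$ we have $\max_a|F'(x,a)-F(x,a)|\le\tau$ and $G'(x)=G(x)$;*

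(iii) *$V^\flat(F',G',\varphi)\le W[F,G]+13\varepsilon/(1-\alpha)$.*

**Proof.** *Step 1: regular moves.* By Tonelli's theorem, the set $S:=\{w:\Gamma(M+w)=0\}$ has full Lebesgue measure. Choose $0<\tau'\le\min(\tau,\beta)$ so small that the closed $\tau'$-neighborhood of $C$ has $\Gamma$-measure less than $\varepsilon$, and

$$W[\widetilde F,G]\le W[F,G]+\varepsilon\quad\text{whenever }\|\widetilde F-F\|\le\tau'.$$

Use a tiling and Tietze's theorem as in Lemma 3.3. Since $S$ is dense, this gives $\widetilde F\in\mathbb F$ with $\|\widetilde F-F\|\le\tau'$ and a finite set $Z_1\subset S$, such that $\widetilde F(x,a)\in Z_1$ for all $a$ and all $x$ outside a set of $\omega$-measure at most $\varepsilon$. By the choice of $\tau'$,

$$\sum_{a\in A}\int\mu(C-\widetilde F(x,a))\,\omega(dx)\le\varepsilon. \tag{5.4}$$

*Step 2: free moves.* We have $\int\mu(C-w)\,dw=\lambda_1(C)<\varepsilon\lambda_\beta/T$. Hence every open ball of radius $\beta$ contains a point $w\in S$ with

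$$\mu(C-w)\le\varepsilon/T. \tag{5.5}$$

By compactness, some finite set $Z_2$ of such points comes within distance $\beta$ of every point of $B'$.

Consider the relaxed system $[\widetilde F,G]$, and let $(a^*(x),b^*(x))$ be a Borel minimizer in the equation for $U$. For $x\in B$, let $w(x)$ be the first point of $Z_2$, in a fixed order, within distance $\beta$ of

$$F(x,a^*(x))+(1-\beta/r)\,b^*(x).$$

Then $b(x):=w(x)-F(x,a^*(x))$ satisfies $|b(x)|\le r$ and $|b(x)-b^*(x)|\le2\beta$. We call $(a^*(x),w(x))\in A\times Z_2$ the *label* of $x$.

Let $\pi$ use minimizers in (5.1), except that it replaces $b^*(x)$ by $b(x)$ at free times with $x\in B$. By (5.3), its cost is at most

$$W[F,G]+\varepsilon+\varepsilon/(1-\alpha). \tag{5.6}$$

After a free time with $x_t\in B$, the next state has conditional law $\delta_{w(x_t)}*\mu$. Consequently, while the state remains in $B$, the actions of $\pi$ can be computed from the labels at free times and the observations at regular times.

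*Step 3: locating the free states.* Run $\pi$ in $[\widetilde F,G]$. This produces an $r$-path $x_{t+1}=w_t+\xi_t$. We discard the following events:

1. $x_t\notin B$ for some $t\le T$. By (3.2), this has probability at most $\varepsilon$.
2. $w_t\notin Z_1$ for some regular $t\le T$. By Lemma 5.2, this has probability at most $2\varepsilon$.
3. $x_{t+1}\in C$ for some regular $t<T$. By (5.4) and Lemma 5.2 with $h(x)=\max_a\mu(C-\widetilde F(x,a))$, this has probability at most $2\varepsilon$.
4. $x_{t+1}\in C$ for some free $t<T$ with $x_t\in B$. By (5.5), this has probability at most $\varepsilon$.

Outside these events, the state at each free time $t\le T$ lies in

$$H:=\big(B\cap(M+(Z_1\cup Z_2))\big)\setminus C.$$

Note that $\Gamma(H)=0$. For each label $\ell$, inner regularity gives a compact set $L_\ell\subset H$ of points with label $\ell$, such that $L:=\bigcup_\ell L_\ell$ satisfies

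$$\sum_{t\le T}P(x_t\in H\setminus L)\le\varepsilon.$$

The set $L$ is compact, disjoint from $C$, and $\Gamma$-null. It therefore has a compact neighborhood $C'$ that is disjoint from $C$ and satisfies (i). In particular, $\omega(C')<\varepsilon$. We discard three more events:

5. $x_t\in H\setminus L$ for some $t\le T$. This has probability at most $\varepsilon$.
6. $x_t\in C'$ for some regular $t\le T$. By Lemma 5.2, this has probability at most $2\varepsilon$.
7. $|\eta_t|>s_0$ for some $1\le t\le T$, where $s_0$ is chosen so that this has probability at most $\varepsilon$.

The remaining event $\Omega_0$ has probability at least $1-10\varepsilon$. On $\Omega_0$, up to time $T$, free states lie in $L$ and regular states lie in $B\setminus C'$.

*Step 4: the new coefficients.* Choose points $v_\ell\in\mathrm Y$ at distance greater than $2s_0$ from each other and from $G(B)$. Outside the interior of $C'$, put $(F',G'):=(\widetilde F,G)$. For $x\in L_\ell$ with $\ell=(a',w)$, put

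$$F'(x,a):=F(x,a)+w-F(x,a'),\qquad G'(x):=v_\ell.$$

These are continuous definitions on finitely many disjoint closed sets, and $|F'-F|\le r$ on them. Tietze's theorem extends them to a pair satisfying (ii).

Control the revealing system $(F',G')$ as follows. Treat a time $t\ge1$ as free, with label $\ell$, if $z_t\in L_\ell\subset\mathrm X$, or if $z_t\in\mathrm Y$ and $|z_t-v_\ell|\le s_0$. Otherwise treat it as regular, with observation $z_t$. Then take the action that $\pi$ would take.

Drive this system by the same $x_0,\xi_t,\eta_t$ as in Step 3, and argue by induction on $\Omega_0$. At a regular time, $x_t\in B\setminus C'$. The time is then classified correctly, and the two systems have the same observation, action and transition. At a free time, $x_t\in L_\ell$ for its label $\ell=(a',w)$. The label is read correctly, the action is $a'$, and $F'(x_t,a')=w$.

So states and actions agree on $\Omega_0$ up to time $T$. By (3.1) the two costs differ by at most $11\varepsilon/(1-\alpha)$, and (5.6) gives (iii). ∎

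**Proof of the upper bound in (a).** Let $A$ be finite. For $n=1,2,\dots$, apply Lemma 5.3 with $\tau=1/n$ and $C=C_1\cup\dots\cup C_{n-1}$, which is empty for $n=1$. Call the results $C_n$ and $(F_n,G_n')$. The sets $C_n$ are disjoint, so each $x$ belongs to at most one of them. Hence $(F_n,G'_n)$ satisfies (2.6).

By Theorem 2.3(c), there is $G_n$ with $\|G_n-G_n'\|\le1/n$ and

$$V^*(F_n,G_n,\varphi)\le V^\flat(F_n,G_n',\varphi)+\frac1n\le W[F,G]+\frac{13\varepsilon}{1-\alpha}+\frac1n .$$

The sequence $(F_n,G_n)$ satisfies (2.6) and $\|F_n-F\|\le r$. Since $\varepsilon$ is arbitrary, (a) holds for finite $A$.

For general $A$, Lemma 5.1 gives a finite $A'\subset A$ whose relaxed cost is as close as we wish to $W[F,G]$. Construct the sequence for $A'$. Take a continuous partition of unity $\{\chi_{a'}\}_{a'\in A'}$ on $A$ with $\chi_{a'}(a')=1$, and extend $F_n$ by

$$F_n(x,a):=F(x,a)+\sum_{a'\in A'}\chi_{a'}(a)\,[F_n(x,a')-F(x,a')].$$

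This preserves (2.6) and the bound $r$. Adding actions cannot raise the optimal cost, so (a) follows. ∎

**Proof of Corollary 2.7.** If $p=0$, then $V^\flat=V^*$, and sufficiency follows from Theorems 2.3(b) and 2.6(b).

For necessity, use (4.2) with $h$ nonconstant, $G=0$, and $\varphi$ standard normal. The observations carry no information, so $a_t=Eh(x_t)$ is optimal in (1.2). Suppose the controller is shown $x_1$ on an event of positive probability determined by $(\xi_0,\eta_1)$. Given that event, $x_1$ has full support. Using $a_1=h(x_1)$ there strictly lowers the cost.

Hence $V^\flat<V^*$ if $p>0$. Taking $b_t\equiv0$, we also get $W_r<V^*$ if $p+q>0$. Apply Theorems 2.3(c) and 2.6(a). ∎

## 6 Concluding remarks

Theorem 2.3(b)–(d) extends to unbounded costs under a weight condition similar to that of [8]. Let $c\ge0$ be continuous, and let $\bar w\ge1$ be Borel and $\varphi$-integrable, with $\max_ac(x,a)/\bar w(x)\to0$ as $|x|\to\infty$. Suppose that

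$$\int\bar w(F(x,a)+s)\,\mu(ds)\le\gamma\,\bar w(x),\qquad\alpha\gamma<1,$$

and that the same inequality holds for each $F_n$. Then $c-\min(c,k)\le\varepsilon_k\bar w$ with $\varepsilon_k\to0$. Truncation therefore changes every cost by at most $\varepsilon_k\int\bar w\,d\varphi/(1-\alpha\gamma)$, whatever the observations and the policy. A diagonal argument gives the extension.

Uniformity in $a$ cannot simply be dropped from (2.6), even for standard normal noises. Take $\mathrm X=\mathbb R$, $A=[0,1]$, $G_n=0$, $c(x,a)=\min(1,|x-1|)$, and $F_n(x,a)=\max(0,1-|na-1|)$. Then $F_n\to0$ pointwise, but the action $1/n$ improves on the limiting optimal cost by a fixed amount. So the convergence of optimal costs asserted in equation (4.3) of the working-paper version of [8] needs an additional hypothesis. No result of [8] has been used above.

For $\nu=\delta_0$, Theorem 2.4(b) reduces to almost sure injectivity of a typical map. Statements of this kind are familiar from embedding theory; see [1] for a Lipschitz version under a dimension condition. Our theorem allows any singular noise, including noise of full Hausdorff dimension.

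Two questions remain open here. When $q>0$, we have found the infimum of the limits under (2.6), but not their supremum. Also, our perturbations are not small in $C^1$, and we have not determined the lower envelope of $V^*$ when the derivatives of $G_n$ are required to converge.

## References

[1] K. Barański, Y. Gutman and A. Śpiewak, "A probabilistic Takens theorem", *Nonlinearity* **33** (2020), 4940–4966.

[2] D.P. Bertsekas and S.E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, New York, 1978.

[3] Y.E. Demirci, A.D. Kara and S. Yüksel, "Sensitivity to information channel and model perturbations in partially observable stochastic control", arXiv:2508.10658.

[4] E. Domanovitz and A. Khina, "Markovian continuity of the MMSE", arXiv:2504.14659.

[5] E.A. Feinberg, S. Ishizawa, P.O. Kasyanov and D.N. Kraemer, "Continuity of filters for discrete-time control problems defined by explicit equations", arXiv:2311.12184.

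[6] E.A. Feinberg, P.O. Kasyanov and M.Z. Zgurovsky, "Partially observable total-cost Markov decision processes with weakly continuous transition probabilities", *Math. Oper. Res.* **41** (2016), 656–681.

[7] O. Hernández-Lerma and J.B. Lasserre, *Discrete-Time Markov Control Processes: Basic Optimality Criteria*, Springer-Verlag, New York, 1996.

[8] O. Hernández-Lerma and R. Romera, "Limiting discounted-cost control of partially observable stochastic systems", Working Paper 99-87, Universidad Carlos III de Madrid, 1999. Journal version: *SIAM J. Control Optim.* **40** (2001), 348–369.

[9] N. Hilgert and O. Hernández-Lerma, "Limiting optimal discounted-cost control of a class of time-varying stochastic systems", *Syst. Control Lett.* **40** (2000), 37–42.

[10] A.D. Kara, N. Saldi and S. Yüksel, "Weak Feller property of non-linear filters", *Syst. Control Lett.* **134** (2019), 104512.

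[11] A.D. Kara and S. Yüksel, "Robustness to incorrect system models in stochastic control", *SIAM J. Control Optim.* **58** (2020), 1144–1182.

[12] H.-J. Langen, "Convergence of dynamic programming models", *Math. Oper. Res.* **6** (1981), 493–512.

[13] N. Wiener and R.C. Young, "The total variation of $g(x+h)-g(x)$", *Trans. Amer. Math. Soc.* **35** (1933), 327–340.

[14] H.S. Witsenhausen, "A counterexample in stochastic optimum control", *SIAM J. Control* **6** (1968), 131–147.

[15] Y. Wu and S. Verdú, "Functional properties of minimum mean-square error and mutual information", *IEEE Trans. Inform. Theory* **58** (2012), 1289–1301.

[16] S. Yüksel and T. Linder, "Optimization and convergence of observation channels in stochastic control", *SIAM J. Control Optim.* **50** (2012), 864–887.

[17] A.A. Yushkevich, "Reduction of a controlled Markov model with incomplete data to a problem with complete information in the case of Borel state and control spaces", *Theory Probab. Appl.* **21** (1976), 153–158.
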